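# Optimal Dimension of Spectral Recursions in Stable Filtering Problems with Unbounded Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

A spectral filter propagates $N$ coefficients by a normalized linear recursion. For stable filters, Sun, Chen and Yau gave the rough estimate $N\le\epsilon^{-O(\log\log(1/\epsilon))}$ for time-uniform accuracy $\epsilon$, and suggested treating the iterated logarithm as a constant. We determine the worst-case dimension for systems with $m$ sensors in Gaussian noise under two hypotheses. First, the initial law is at most a multiple of an invariant law, and the filter forgets at mean rate $e^{-\gamma K}$ in total variation. Second, the sensor exceeds a multiple of $(1+t)^s$ with stationary probability $O(e^{-t})$. For $s>0$, the worst-case value of $\log N$ is asymptotic to
$$\frac{ms}{\gamma}\log\frac1\epsilon\,\log\log\frac1\epsilon$$
for the conditional distribution, and to half of this for one bounded statistic. A single smooth scalar system, with additive Gaussian noise and a heavy-tailed state, attains both values, for all nonconstant bounded statistics at once. The second lower bound also applies to the width of ReLU recurrent networks of fixed depth. For bounded sensors the iterated logarithm disappears.

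*Key words:* Nonlinear filtering, Spectral method, Recurrent neural network, Filtering stability, Lower bound

## 1 Introduction

The conditional distribution in a nonlinear filtering problem usually has no finite-dimensional description. Spectral methods replace it by a combination of $N$ fixed functions, whose coefficients are multiplied by an observation-dependent matrix and then normalized. The basic question is how large $N$ must be to keep the error below $\epsilon$ at all times.

Sun, Chen and Yau [1] addressed this question for stable filters with their recurrent neural network spectral method (RNNSM). Their basis is generated by $O(\log(1/\epsilon))$ filtering steps, with $O(\log(1/\epsilon))$ likelihood functions per step. This gives the rough estimate $N\le\epsilon^{-O(\log\log(1/\epsilon))}$ [1, (47)]. They argue that the iterated logarithm is harmless in practice, and ask how the approximation efficiency depends on the observation function.

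Several related results are known. Bishop and Bonilla [2] prove time-uniform approximation by recurrent networks, without size bounds. Kara and Yüksel [3] bound finite-window errors through filter stability. Cantelobre et al. [4] obtain filters of polynomial size for smooth mixing kernels on compact sets. Pan, Hutter and Bölcskei [5] show that general Lipschitz systems with exponentially fading memory need $\exp(\Theta(\log^2(1/\epsilon)))$ bits of description. Feng and Meng [6] determine the order of the memory needed by two-state filters. These results do not decide whether exponential stability and a light-tailed sensor guarantee polynomial dimension.

We show that they do not, and find the sharp rate. Put $L=\log(1/\epsilon)$. Under Assumptions A and B below, with forgetting rate $\gamma$ and tail index $s>0$, there are two conclusions.

1. The worst-case dimension for the conditional distribution is $\exp(\frac{ms}{\gamma}L\log L+O(L))$. It is superpolynomial even for a scalar state and one sensor with Gaussian tails.
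2. The worst-case dimension for one bounded statistic is the square root of this, up to a factor $e^{O(L)}$. The lower bound covers arbitrary update matrices, as well as ReLU recurrent networks of fixed depth with arbitrary real weights.

Our hypotheses differ from those of [1], one of which cannot hold with Gaussian observation noise. Section 5 gives the comparison.

Section 2 fixes the setting, and Section 3 constructs the recursion for the upper bounds. Section 4 states the main theorem, builds the extremal system and gives the main steps of the proof. Section 5 discusses that system, Section 6 contains the detailed proofs, and Section 7 concludes.

Throughout, $g$ is the standard Gaussian density in the dimension of its argument. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. We identify measures with their densities when these exist, so $\|\cdot\|_1$ is the total variation norm. The constant $C$ may depend on the system and may change between lines.

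## 2 Preliminaries

Consider the system
$$x_{k+1}=\varphi(x_k)+\Gamma(x_k)v_k,\qquad y_{k+1}=h(x_{k+1})+w_{k+1},\qquad k\ge0,\tag{1}$$
with $x_k\in\mathbb R^d$, $y_k\in\mathbb R^m$ and $x_0\sim\pi_0$. The noises are independent i.i.d. centred Gaussian sequences, independent of $x_0$, and $w_k$ is normalized to have identity covariance. Let $\mathcal Y_k=\sigma(y_1,\dots,y_k)$, and let $\pi_k$ be the law of $x_k$ given $\mathcal Y_k$.

Write $\mathbb E^\mu$ for expectation when $x_0\sim\mu$. For $\mathbf y\in\mathbb R^{mj}$, the unnormalized filter with prior $\mu$ is
$$U_j^\mu(\mathbf y)=\mathbb E^\mu\big[g(\mathbf y-\mathbf h)\,\delta_{x_j}\big],\qquad \mathbf h=(h(x_1),\dots,h(x_j)).\tag{2}$$
Its total mass is the density of the observations. Its normalization is denoted by $\Pi_j^\mu(\mathbf y)$, or by $\Pi_j^x(\mathbf y)$ if $\mu=\delta_x$. An omitted argument means $(y_1,\dots,y_j)$.

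Fix $\gamma>0$, $\sigma\ge1$ and $s\ge0$, and put $A(t)=\sigma(1+t)^s$.

**Assumption A.** *The state has an invariant law $\nu$ with $\pi_0\le C\nu$, and*
$$\mathbb E\|\pi_k-\Pi_K^\nu(y_{k-K+1},\dots,y_k)\|_1\le Ce^{-\gamma K},\qquad k\ge K\ge1.\tag{3}$$

**Assumption B.** *For all $t\ge0$,*
$$\nu\{|h|_\infty>A(t)\}\le Ce^{-t}.\tag{4}$$

Bounded sensors have $s=0$, Gaussian tails correspond to $s=1/2$, and the cube of a Gaussian variable has $s=3/2$.

A *spectral recursion of dimension $N$* has the form [1, (27)]:
$$a(k+1)=\frac{\Psi(y_{k+1})a(k)}{H^\top\Psi(y_{k+1})a(k)}.\tag{5}$$
Here $a(0),H\in\mathbb R^N$ are fixed, $\Psi$ is any measurable matrix-valued function, and the denominators are almost surely nonzero. We use two measures of size.

- $N_{\rm den}(\epsilon)$ is the least $N$ for which some recursion and some fixed signed measures $\psi_i$ satisfy $\sup_k\mathbb E\|\pi_k-\sum_i a_i(k)\psi_i\|_1\le\epsilon$.
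- $N_f(\epsilon)$ is the least $N$ for which some recursion and some $F\in\mathbb R^N$ satisfy $\sup_k\mathbb E|\pi_k(f)-F^\top a(k)|\le\epsilon$.

A *ReLU recurrent network of width $N$* has a hidden state in $\mathbb R^N$ with a fixed initial value. Its update and readout are feedforward ReLU networks with at most $N$ neurons per layer, and its depth is the larger of their depths. This includes the architecture trained in [1].

We use the following form of Warren's theorem [7,8]. For $M$ real polynomials of degree at most $q\ge1$ in $\kappa$ variables,
$$\#\{\text{attained sign vectors in }\{-1,0,1\}^M\}\le(8eqM)^\kappa.\tag{6}$$

## 3 A Spectral Recursion of Small Dimension

The construction has two steps. We approximate the likelihood of a whole window of observations, and then realize the resulting window filter in the form (5). Assumptions A and B are in force.

### 3.1 Approximating the Likelihood of a Window

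We expand the square root of the likelihood and square the truncation, which preserves positivity. Squaring is used for the same purpose in [4], and Hermite expansions in the observations are classical [9]. With $\mathrm{He}_\alpha$ the probabilists' Hermite polynomials, let
$$Q_t(z)=e^{-|t|^2/8}\sum_{\alpha_1+\dots+\alpha_D\le q}\frac{(t/2)^\alpha}{\alpha!}\mathrm{He}_\alpha(z),\qquad t,z\in\mathbb R^D.$$

**Lemma 1.** *If $|t|_\infty\le1/2$, then $\int|g(z-t)-g(z)Q_t(z)^2|\,dz\le2e^{D/16-q/2}$.*

Fix $K\ge1$, and set $q=\lceil(2\gamma+m/8)K\rceil$ and $\bar A=A(\gamma K+\log K)$. In (2), write $\mathbf h=\mathbf n+\mathbf t$, where $\mathbf n$ is an integer vector and $|\mathbf t|_\infty\le1/2$. For $0\le j\le K$, define
$$\hat U_j^\mu(\mathbf y)=\mathbb E^\mu\Big[1_{\{|\mathbf h|_\infty\le\bar A\}}\,g(\mathbf y-\mathbf n)\,Q_{\mathbf t}(\mathbf y-\mathbf n)^2\,\delta_{x_j}\Big]+\delta G,\tag{7}$$
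where $\delta>0$ and $G$ is the standard Gaussian law on $\mathbb R^d$. This is a positive measure of mass at least $\delta$. Let $\hat\Pi_j^\mu$ be its normalization.

**Lemma 2.** *For sufficiently small $\delta$, all $j\le K$ and $\mu\in\{\pi_0,\nu\}$, we have $\mathbb E^\mu\|\Pi_j^\mu-\hat\Pi_j^\mu\|_1\le Ce^{-\gamma K}$, with $C$ independent of $K$.*

### 3.2 Realizing the Window Filter

Let $\mathcal T_j$ be the space of functions on $\mathbb R^{mj}$ spanned by the constant $1$ and the products $g(\mathbf y-\mathbf n)P(\mathbf y)$. Here $\mathbf n$ is an integer vector with $|\mathbf n|_\infty\le\bar A+1/2$, and $P$ is a polynomial of total degree at most $2q$. Then
$$\dim\mathcal T_j\le D_j:=2^{mK+2q+1}(4\bar A)^{mj}.\tag{8}$$
The measure (7) is a finite sum of fixed signed measures with coefficients in $\mathcal T_j$.

The next lemma is a finite-window form of the Hankel realization of Carlyle and Paz [10].

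**Lemma 3.** *Let $\Theta:\mathbb R^{mj}\to\mathbb R^p$ be nonzero, with coordinates in $\mathcal T_j$. There is a linear recursion $\xi(k+1)=B(y_{k+1})\xi(k)$, with $B$ smooth and dimension at most*
$$\sum_{l=0}^j\min\{D_l,\;pD_{j-l}\},$$
*such that $\Theta(y_{k-j+1},\dots,y_k)1_{\{k\ge j\}}$ is a fixed linear function of $\xi(k)$. The same holds with $1_{\{k=j\}}$ in place of $1_{\{k\ge j\}}$.*

One statistic requires only a numerator and a denominator, so $p=2$. The largest term then occurs in the middle of the window, which explains the square root.

## 4 Complexity Analysis

Put
$$L=\log\frac1\epsilon,\qquad \Lambda(\epsilon)=\frac m\gamma\,L\log A(L)=\frac m\gamma\,L\,\big(\log\sigma+s\log(1+L)\big).$$

**Theorem 1.** *There is a constant $C_*=C_*(m,\gamma,s)$ with the following properties.*

*(i) For every system (1) satisfying Assumptions A and B, every bounded measurable $f$, and all sufficiently small $\epsilon$,*
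$$\log N_{\rm den}(\epsilon)\le\Lambda(\epsilon)+C_*L,\qquad \log N_f(\epsilon)\le\tfrac12\Lambda(\epsilon)+C_*L.\tag{9}$$

*(ii) There is a system satisfying Assumptions A and B, with $d=1$, $\Gamma\equiv1$, $v_k\sim N(0,1)$ and $\varphi,h\in C^\infty$, for which the following holds. For every bounded measurable $f$ that is not almost everywhere constant, and all sufficiently small $\epsilon$,*
$$\log N_{\rm den}(\epsilon)\ge\Lambda(\epsilon)-C_*L,\qquad \log N_f(\epsilon)\ge\tfrac12\Lambda(\epsilon)-C_*L.\tag{10}$$

*(iii) For this system, the first bound in (10) holds for arbitrary estimates in a fixed $N$-dimensional space, with error measured in either $\mathcal L^1$ or $\mathcal L^2$. The second holds for the width of ReLU recurrent networks of any fixed depth.*

How small $\epsilon$ must be may depend on the system, on $f$ and on the depth.

### 4.1 The upper bounds

*Proof of Theorem 1(i).* Apply Lemma 3 to the coefficients of $\hat U_j^{\pi_0}$ with the indicator $1_{\{k=j\}}$, for each $0\le j<K$. Apply it also to the coefficients of $\hat U_K^\nu$ with $1_{\{k\ge K\}}$. Take the direct sum of these recursions and add their outputs. At each time exactly one output is active.

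The total mass of the output is a linear functional $H^\top\xi(k)\ge\delta$. Hence $a(k)=\xi(k)/H^\top\xi(k)$ satisfies (5). Its output is $\hat\Pi_k^{\pi_0}$ for $k<K$, and $\hat\Pi_K^\nu(y_{k-K+1},\dots,y_k)$ for $k\ge K$.

Since $\pi_0\le C\nu$, the law of every observation window is at most $C$ times its stationary law. By (3) and Lemma 2, the error is at most $Ce^{-\gamma K}$ at all times. The dimension is at most $(K+1)^2D_K$.

For a statistic, use $\Theta=(\hat U_j^\mu(f),\hat U_j^\mu(1))$ instead. The dimension is then at most $2(K+1)^2D_{\lfloor K/2\rfloor}$. Taking $K=L/\gamma+O(1)$ gives $\bar A\le2^sA(L)$ for small $\epsilon$, and (9) follows from (8). □

### 4.2 The extremal system

The state will spend most of its time in a region where $\varphi=h=0$. Occasionally it enters a chain of $n$ intervals, along which the sensor spells one of $M_n$ words. At the end of the chain it returns near the origin, with a small displacement determined by the word. An accurate filter must know these displacements.

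**Parameters.** Let $\lambda=4e^\gamma$ and $c_0=e^{-2\gamma-10}$. Choose $\tau_0$ with $\mathbb P(|w_1|_\infty>\tau_0)\le\lambda^{-2}$. Then choose $\sigma_0=\sigma_0(m,\gamma)\ge e^2/c_0$ so that
$$\lambda^2\,\mathbb P(|w_1|_\infty\ge u/2-\tau_0)\le1/u\le\gamma/2\qquad\text{for all }u\ge\sigma_0.\tag{11}$$
If $s=0$ and $\sigma<\sigma_0$, the lower bounds are trivial for large $C_*$, and we may take $\varphi=h=0$. Otherwise $A_n:=A(\gamma n/2)\ge\sigma_0$ for all $n\ge n_0$. The integer $n_0$ is taken sufficiently large throughout.

If $s>0$, let $r_n$ be the constant defined by $\mathbb P(|v_0|\le r_n)=e^{-\gamma/2}$. If $s=0$, let $r_n=n$. In both cases $r_n\le n$ and $\theta_n:=\mathbb P(|v_0|\le r_n)\ge e^{-\gamma/2}$. Set
$$\gamma_n=\gamma+\frac1{A_n},\quad P_n=n^{-3}e^{-\gamma_nn},\quad p_n=P_n\theta_n^{1-n},\quad M_n=\lfloor(c_0A_n)^{mn}\rfloor.\tag{12}$$
Then $e^{-2\gamma n}\le P_n\le p_n\le n^{-3}e^{-\gamma n/2}$ and $M_n\ge4^n$.

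**Intervals.** For $n\ge n_0$, $1\le i\le M_n$ and $1\le j\le n$, we define a closed interval $I_{n,i,j}$ and call $n$ its *level*.

- The intervals $I_{n,i,1}$ are disjoint, lie in $(-\log(n+1),-\log n)$, and each have standard Gaussian measure $p_n/M_n$. They fit because $p_n$ decays exponentially.
- List the triples with $j\ge2$ in order of nondecreasing level. Place each centre $z_{n,i,j}$ at distance $10n$ to the right of the preceding one, starting at $10n_0$. Put $I_{n,i,j}=[z_{n,i,j}-r_n,\,z_{n,i,j}+r_n]$.

Choose smooth cutoffs $0\le\chi_{n,i,j}\le1$, equal to $1$ on $I_{n,i,j}$, whose supports are disjoint intervals. For $j=1$, keep the support inside $(-\log(n+1),-\log n)$. Let $S_n$ be the union of the supports of level $n$, and require that $Z_n=S_n\setminus\bigcup_{i,j}I_{n,i,j}$ have length at most $e^{-n^2}$.

Write $S_{\ge n}$ and $Z_{\ge n}$ for the unions over levels at least $n$. The remaining set $\mathcal R=\mathbb R\setminus S_{\ge n_0}$ contains $[-1,1]$.

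**Coefficients.** Following Shannon's random coding method [11], choose all of the following independently and uniformly:
$$c_{n,i,j}\in\Sigma_n:=\mathbb Z^m\cap[A_n/2,A_n]^m,\qquad b_{n,i}\in\{0,1/n\}.$$
With the convention $z_{n,i,n+1}=b_{n,i}$, define
$$\varphi=\sum_{n,i,j}z_{n,i,j+1}\,\chi_{n,i,j},\qquad h=\sum_{n,i,j}c_{n,i,j}\,\chi_{n,i,j}.\tag{13}$$
The sums are locally finite, so both functions are smooth. Note that $\varphi\ge0$. Let $\pi_0$ be uniform on $[-1,1]$.

If $x\notin S_{\ge n}$, then $\varphi(x)$ lies at least $10n$ to the left of every centre of level $n$. On each interval $I_{n',i,j}$, the value of $\varphi$ is a centre or lies in $[0,1]$. Consequently, for $2\le j\le n$,
$$x\notin Z_{\ge n},\quad|\varphi(x)-z_{n,i,j}|\le2n\quad\Longrightarrow\quad x\in I_{n,i,j-1}.\tag{14}$$

**Lemma 4.** *For every choice of the coefficients, the system satisfies Assumptions A and B.*

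For a given level $n$, put $\iota=i$ if $x_j\in I_{n,i,j}$ for all $1\le j\le n$, and $\iota=0$ if there is no such $i$. Since $x_1\sim N(0,1)$, we have $\mathbb P(\iota=i)=P_n/M_n$ for each $i\ge1$. Let
$$\Delta_k=1-\mathbb P(\iota=i\mid\mathcal Y_k)\big|_{i=\iota},\qquad \ell_n=(\log n)^2.$$
The next lemma says that the exact filter recognizes the word.

**Lemma 5.** *For almost every choice of the coefficients and all large $n$, we have $\mathbb E\Delta_k\le2P_ne^{-\ell_n/5}$ for $k\ge n$.*

A small recursion, in contrast, cannot reproduce the displacements. Let $N_n=2^{-n}\sqrt{M_n}$. Given a recursion or network and vectors $w_1,\dots,w_{n+1}$, denote by $o_i$ its output after the inputs
$$c_{n,i,1}+w_1,\ \dots,\ c_{n,i,n}+w_n,\ w_{n+1}.$$

**Lemma 6.** *For almost every choice of the coefficients and all large $n$, the following holds. Take any recursion (5) of dimension at most $N_n$, or any ReLU recurrent network of width at most $N_n$ and depth at most $n$. For all $w_1,\dots,w_{n+1}$ at which the outputs are defined, all $\tau\in\mathbb R$ and either sign, the equality*
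$$\operatorname{sgn}\big(\pm(o_i-\tau)\big)=2nb_{n,i}-1$$
*holds for fewer than $3M_n/4$ indices $i$.*

### 4.3 The lower bounds

*Proof of Theorem 1(ii) and (iii).* Fix coefficients satisfying Lemmas 5 and 6. This choice does not involve $f$. Put $\epsilon_n=P_ne^{-\ell_n}$, and let $n$ be large.

**Step 1: The distribution.** Let $\rho_n$ be an estimate with values in a fixed $N$-dimensional space $\mathcal V$. Define $J\rho=(\rho(I_{n,i,n}))_{i\le M_n}$. Then
$$|J\rho|\le\|\rho\|_1,\qquad |J\rho|\le\sqrt{2n}\,\|\rho\|_2.$$
On $\{\iota=i\}$ with $i\ge1$, the subprobability vector $J\pi_n$ has $i$th coordinate at least $1-\Delta_n$. It is therefore within $2\Delta_n$ of the unit vector $e_i$. Moreover,
$$\sum_i\operatorname{dist}(e_i,J\mathcal V)\ge\sum_i\operatorname{dist}(e_i,J\mathcal V)^2\ge M_n-N.$$
Lemma 5 now gives
$$\mathbb E|J(\pi_n-\rho_n)|\ge P_n\big(1-N/M_n-4e^{-\ell_n/5}\big).$$
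Thus an error of at most $\epsilon_n$, in either norm, forces $N\ge M_n/2$.

**Step 2: One statistic.** Define
$$\Phi(b,y)=\frac{\int f(x)\,g(x-b)\,g(y-h(x))\,dx}{\int g(x-b)\,g(y-h(x))\,dx}.$$
For each $y$, this is real analytic in $b$. It is not constant. Indeed, if it equalled $c$, the bounded function $(f-c)\,g(y-h)$ would have zero Gaussian convolution, so $f=c$ almost everywhere.

Hence $\Phi(b,y)-\Phi(0,y)$ vanishes to finite order at $b=0$. Since $\zeta_n:=e^{-\ell_n/6}$ decays faster than every power of $n$, the inequality
$$|\Phi(1/n,y)-\Phi(0,y)|>2\zeta_n\tag{15}$$
holds for each $y$ once $n$ is large enough.

Given $\iota=i\ge1$, the state $x_{n+1}=b_{n,i}+v_n$ is independent of $\mathcal Y_n$. Therefore, on $\{\iota\ne0\}$,
$$|\pi_{n+1}(f)-\Phi(b_{n,\iota},y_{n+1})|\le2\|f\|_\infty\Delta_{n+1}.$$

Let $\mathcal G=\{\iota\ne0,\ |v_n|\le1/2\}$, so that $\mathbb P(\mathcal G)\ge P_n/3$. On $\mathcal G$ we have $x_{n+1}\in[-1,1]$ and $y_{n+1}=w_{n+1}$, so the output at time $n+1$ is $o_\iota$. If the mean error at that time is at most $\epsilon_n$, then
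$$\mathbb E\big[\,|o_\iota-\Phi(b_{n,\iota},w_{n+1})|\ \big|\ \mathcal G\big]\le3e^{-\ell_n}+12\|f\|_\infty e^{-\ell_n/5}=o(\zeta_n).$$

Conditionally on $\mathcal G$, the index $\iota$ is uniform and independent of the observation noise, whose law is unchanged. By Markov's inequality and Fubini's theorem, there are $w_1,\dots,w_{n+1}$ such that (15) holds at $y=w_{n+1}$ and
$$|o_i-\Phi(b_{n,i},w_{n+1})|<\zeta_n$$
for at least $3M_n/4$ indices. Let $\tau$ be the midpoint of $\Phi(0,w_{n+1})$ and $\Phi(1/n,w_{n+1})$. For these indices, the side of $\tau$ on which $o_i$ lies determines $b_{n,i}$. By Lemma 6, the dimension or width exceeds $N_n$.

**Step 3: Choosing the level.** For small $\epsilon$, take the largest $n$ with $\epsilon_n\ge\epsilon$. By (12),
$$\frac L2\le\gamma n\le L,\qquad n\ge\frac L\gamma-\frac{L}{\gamma^2A_n}-O(\log^2L).$$
In particular $4^{-s}A(L)\le A_n\le A(L)$. Since $(\log A_n)/A_n\le1$,
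$$\log M_n\ge mn\log(c_0A_n)-1\ge\Lambda(\epsilon)-C(m,\gamma,s)\,L.$$
Steps 1 and 2 now give all the stated lower bounds. □

## 5 Discussion of the Assumptions

Condition (32) in Assumption 5 of [1] requires $\sup_k|y_k|<\infty$ almost surely. No system (1) satisfies it: conditionally on the state path, the events $\{|y_k|\le B\}$ are independent, with probabilities at most $\mathbb P(|w_1|\le B)<1$. Assumption B replaces this condition by a bound at a single time.

Theorem 1 shows how much the replacement matters. For a bounded sensor the worst-case dimension is polynomial, with exponent $(m/\gamma)\log\sigma+O(1)$. For every $s>0$ it has the form $\epsilon^{-\Theta(\log\log(1/\epsilon))}$ of the estimate in [1].

The extremal system retains much of the other regularity assumed in [1].

**Proposition 1.** *For $s>0$, the system (13) has the following properties.*

*(a) The state is uniformly ergodic, and the coercivity condition [1, Assumption 4] holds.*

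*(b) For all priors $\mu,\mu'$, we have $\mathbb E\|\Pi_k^\mu-\Pi_k^{\mu'}\|_1\to0$.*

*(c) We have $\sup_k\mathbb E\|\pi_k\|_2^2<\infty$, and (3) also holds in $\mathcal L^2$ with rate $\gamma/2$.*

*(d) If $s>1/2$, the decay condition [1, Assumption 3] holds.*

The example does not satisfy the $\mathcal L^2\to\mathcal L^2$ bound on the prediction operator in [1, Assumption 2]. Its prediction operator is bounded from $\mathcal L^1$ to $\mathcal L^2$ instead. Its state is heavy-tailed, although its sensor is not. Theorem 1 concerns the worst case, and does not say that the numerical examples of [1] are hard.

## 6 Detailed Proofs

### 6.1 Proof of Lemma 1

The Hermite generating function gives
$$\sqrt{g(z-t)}=\sqrt{g(z)}\;e^{-|t|^2/8}\sum_\alpha\frac{(t/2)^\alpha}{\alpha!}\mathrm{He}_\alpha(z).$$
Put $u=|t|^2/4\le D/16$. By orthogonality, the squared $\mathcal L^2$ error of the truncation is
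$$e^{-u}\sum_{l>q}\frac{u^l}{l!}\le e^{-q+(e-1)u}\le e^{-q+D/8}.$$
Both the function and its truncation have $\mathcal L^2$ norm at most one. Factoring the difference of their squares and applying the Cauchy–Schwarz inequality proves the claim. □

### 6.2 Proof of Lemma 2

Write $U=U_j^\mu$ and $\tilde U=\hat U_j^\mu-\delta G$. By (4) and a union bound, $\mathbb P^\mu(|\mathbf h|_\infty>\bar A)\le Ce^{-\gamma K}$. Lemma 1 and the choice of $q$ therefore give
$$\int\|U-\tilde U\|_1\,d\mathbf y\le Ce^{-\gamma K}.$$
Positive measures $U,U'$ of masses $p,p'>0$ satisfy $p\,\|U/p-U'/p'\|_1\le2\min\{p,\|U-U'\|_1\}$. With $p(\mathbf y)$ the mass of $U(\mathbf y)$, it follows that
$$\mathbb E^\mu\|\Pi_j^\mu-\hat\Pi_j^\mu\|_1\le2\int\|U-\tilde U\|_1\,d\mathbf y+2\int\min\{p,\delta\}\,d\mathbf y.$$
The last integral tends to zero with $\delta$. □

### 6.3 Proof of Lemma 3

Let $E_l$ be the span of the functions on $\mathbb R^{ml}$ obtained from coordinates of $\Theta$ by fixing the last $j-l$ observations. Then $E_l\subset\mathcal T_l$. Each coordinate of $\Theta$ can also be expanded in a basis of $\mathcal T_{j-l}$ in those last observations, and the coefficients of these expansions span a space containing $E_l$. Thus $\dim E_l\le\min\{D_l,pD_{j-l}\}$.

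Let $\mathbf e_l$ be a column of basis functions of $E_l$, with $\mathbf e_0=1$. Fixing the last observation maps $E_{l+1}$ into $E_l$, so
$$\mathbf e_{l+1}(\mathbf y,y)=B_l(y)\,\mathbf e_l(\mathbf y).$$
Evaluating at points $\mathbf y$ where the vectors $\mathbf e_l(\mathbf y)$ form a basis shows that $B_l$ is smooth.

Use blocks $\xi_0,\dots,\xi_j$, with $\xi_0(0)=1$ and all other blocks initially zero. Set $\xi_{l+1}(k+1)=B_l(y_{k+1})\xi_l(k)$. With $\xi_0(k+1)=\xi_0(k)$, induction gives
$$\xi_j(k)=\mathbf e_j(y_{k-j+1},\dots,y_k)1_{\{k\ge j\}}.$$
With $\xi_0(k+1)=0$, the indicator becomes $1_{\{k=j\}}$. Finally, $\Theta$ is a linear function of $\mathbf e_j$. □

### 6.4 Proof of Lemma 4

We couple two copies of the state conditioned on the same observations. The use of two copies is standard in filter stability; see [12].

**Step 1: A drift inequality.** Let $\eta(x,y)=1$ if exactly one of the statements $x\in\mathcal R$ and $|y|_\infty\le\tau_0$ is true, and let $\eta(x,y)=0$ otherwise. Put
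$$\omega(x)=\lambda^{-1_{\mathcal R}(x)}\;\mathbb E\,\lambda^{2\eta(x,\,h(x)+w_1)}.$$
Then $\omega\le2/\lambda$ on $\mathcal R$, and $1\le\omega\le\lambda^2$ elsewhere. By (11), $\omega\le e^{1/A_n}$ on $I_{n,i,j}$.

Define $V_{n,n+1}=0$ and $V_{n,j}=e^{\gamma_n}(2+\theta_nV_{n,j+1})$. Since $\theta_ne^{\gamma_n}\ge1$,
$$V_{n,j}\le2ne^{\gamma_nn}\theta_n^{n-1}=\frac{2}{n^2p_n}\le e^{2\gamma n}.$$
Let $V$ equal $1$ on $\mathcal R$, $V_{n,j}$ on $I_{n,i,j}$, and $\lambda^2e^\gamma(2+e^{2\gamma n})$ on $Z_n$.

For $b\ge0$, consider $W(b)=\int g(x-b)V(x)\,dx$. The set $\mathcal R$ contributes at most $1$. The intervals with $j=1$, the sets $Z_n$, and the intervals with $|z_{n,i,j}-b|>2n$ together contribute at most
$$\sum_{n\ge n_0}\Big(\frac2{n^2}+\lambda^2e^\gamma(2+e^{2\gamma n})e^{-n^2}+2e^{2\gamma n-n^2/2}\Big).\tag{16}$$
For the first term we used $g(x-b)\le g(x)$ when $x<0$. The sum (16) tends to zero as $n_0\to\infty$, and we take it to be less than $1-e^{-\gamma/2}$.

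At most one interval remains, and it contributes at most $\theta_nV_{n,j}$. None remains if $b\in[0,1]$. If $b=\varphi(x)$ with $x\in Z_n$, any remaining interval has level at most $n$. The three cases in the definition of $V$ now give
$$\omega(x)\,W(\varphi(x))\le e^{-\gamma}V(x),\qquad x\in\mathbb R.\tag{17}$$

**Step 2: The invariant law and Assumption B.** From every point of $\mathcal R$, the next state has density $g$. Outside $\mathcal R$, (17) gives $W\circ\varphi\le e^{-\gamma}V$. Hence the occupation measure of one excursion,
$$\sum_{j\ge1}\mathbb P(x_j\in\cdot\,,\ x_1,\dots,x_{j-1}\notin\mathcal R\mid x_0\in\mathcal R),$$
integrates $V\ge1$ to at most $2/(1-e^{-\gamma})$. Its normalization $\nu$ is invariant, and $\nu(V)<\infty$. The first term of the sum shows that $\pi_0\le C\nu$.

Invariance implies that $\nu$ has density at most one and that $\nu(\bigcup_iI_{n,i,1})\le p_n$. By (14), for $j\ge2$,
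$$\nu\Big(\bigcup_iI_{n,i,j}\Big)\le\nu\Big(\bigcup_iI_{n,i,j-1}\Big)+\nu(Z_{\ge n})+\mathbb P(|v_0|>n).$$
The last two terms total at most $4e^{-n^2/2}$. Summing over $j$ and over levels gives
$$\nu(S_{\ge n})\le Ce^{-\gamma n/2}.\tag{18}$$
Since $|h|_\infty\le A(\gamma n/2)$ on $S_n$, Assumption B follows.

**Step 3: Forgetting.** Fix a prior $\mu$ and condition on $y_1,\dots,y_K$. The state is then an inhomogeneous Markov chain. Its transition density from $x$ to $x'$ at time $j$ is proportional to $g(x'-\varphi(x))$ times the likelihood of $y_{j+1},\dots,y_K$ given $x_{j+1}=x'$. These kernels do not depend on $\mu$, and they agree at all $x\in\mathcal R$.

Take two conditionally independent copies of the path. Let $\mathcal N$ be the event that they are never both in $\mathcal R$ at a time $1\le j\le K-1$. After a simultaneous visit they can be merged. The coupling inequality, followed by averaging over the starting point of the second copy, gives
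$$\mathbb E^\mu\|\Pi_K^{x_0}-\Pi_K^\mu\|_1\le2\,\mathbb P(\mathcal N).$$

Call $j$ an *error* of a copy if $\eta(x_j,y_j)=1$. On $\mathcal N$, whenever either copy is in $\mathcal R$, exactly one copy has an error. A copy with the larger error count therefore satisfies
$$\sum_{j=1}^{K-1}1_{\mathcal R}(x_j)\le2\sum_{j=1}^{K-1}\eta(x_j,y_j).$$
Each copy, together with the observations, has law $\mathbb P^\mu$. By Markov's inequality and (17), the displayed event has conditional probability, given $x_1$, at most
$$\mathbb E\Big[\prod_{j=1}^{K-1}\omega(x_j)\,\Big|\,x_1\Big]\le e^{-\gamma(K-1)}V(x_1).$$
Consequently,
$$\mathbb E^\mu\|\Pi_K^{x_0}-\Pi_K^\mu\|_1\le4\,\mathbb E^\mu\min\{1,e^{-\gamma(K-1)}V(x_1)\}.\tag{19}$$

Finally, $\pi_k=\mathbb E[\Pi_K^{x_{k-K}}(y_{k-K+1},\dots,y_k)\mid\mathcal Y_k]$, and the law of $x_{k-K}$ is at most $C\nu$. Convexity and (19) with $\mu=\nu$ prove (3). □

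### 6.5 Proof of Lemma 5

Say that the word $i$ *passes* if
$$\sum_{j=t}^n|y_j-c_{n,i,j}|^2\le6m(n-t+1)+\ell_n\qquad\text{for every }1\le t\le n.$$
Let $\hat\iota$ be the passing word if there is exactly one, and $0$ otherwise. We bound $\mathbb P(\hat\iota\ne\iota)$, averaged over the coefficients.

**Step 1: The true word fails.** On $\{\iota=i\}$ we have $y_j-c_{n,i,j}=w_j$. Since $\mathbb Ee^{|w_j|^2/4}=2^{m/2}$ and $\sqrt2\,e^{-3/2}<1/3$, this case has probability at most $P_ne^{-\ell_n/4}$.

**Step 2: Another word passes.** Let $\mathcal E$ be the event that $|v_j|\le n$ and $x_j\notin Z_{\ge n}$ for $0\le j\le n$. Then $\mathbb P(\mathcal E^c)\le4(n+1)e^{-n^2/2}$.

The state path is independent of the symbols $c_{n,i,j}$. Fix $i$ and a path in $\mathcal E$ with $\iota\ne i$, and let $t\in[1,n]$ be the first time with $x_t\notin I_{n,i,t}$.

For $t\le j\le n$, the observation $y_j$ can involve $c_{n,i,l}$ only if $l<j$. To see this, suppose that $x_j\in I_{n,i,l}$ and trace the path backwards using (14). If $l>j$, we contradict $x_0\in[-1,1]$. If $l=j$, we contradict the definition of $t$.

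We may therefore integrate out $c_{n,i,n},c_{n,i,n-1},\dots$ in turn from the product $\prod_{j=t}^ne^{-|y_j-c_{n,i,j}|^2}$. Each integration uses the bound, valid for every $y$,
$$\frac1{|\Sigma_n|}\sum_{c\in\Sigma_n}e^{-|y-c|^2}\le\frac{(1+\sqrt\pi)^m}{(A_n/4)^m}\le\Big(\frac{12}{A_n}\Big)^m.$$
Put $\beta=(12e^6/A_n)^m$, and note that $\beta\le\theta_n/2$.

If $t=1$, Markov's inequality bounds the probability of passing by $e^{\ell_n}\beta^n$. The sum over $i$ is at most
$$e^{\ell_n}(12e^6c_0)^{mn}\le e^{\ell_n}3^{-n}P_n.$$

If $t\ge2$, then $|x_t-z_{n,i,t}|\le n$. This forces $s>0$ and $x_t\in\mathcal R$, so $y_t=w_t$. For $c\in\Sigma_n$ we have $\mathbb Ee^{-|w_t-c|^2}\le e^{-|c|^2/3}\le e^{-A_n^2/12}$. Thus the word passes with probability at most $e^{\ell_n+6m-A_n^2/12}\beta^{n-t}$. Such paths have probability at most $(P_n/M_n)\theta_n^{-(n-t+1)}$. The sum over $i$ and $t$ is at most $CP_ne^{\ell_n-A_n^2/12}$, and $A_n^2/\ell_n\to\infty$ because $s>0$.

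**Step 3: Fixing the coefficients.** For large $n$, the averaged error probability is at most $2P_ne^{-\ell_n/4}$. Since $\sum_ne^{-\ell_n/20}<\infty$, Markov's inequality and the Borel–Cantelli lemma show that, almost surely, $\mathbb P(\hat\iota\ne\iota)\le P_ne^{-\ell_n/5}$ for all large $n$.

For $k\ge n$, let $\iota'$ be a conditionally independent copy of $\iota$ given $\mathcal Y_k$. Then $\mathbb E\Delta_k=\mathbb P(\iota\ne\iota')\le2\,\mathbb P(\iota\ne\hat\iota)$. □

### 6.6 Proof of Lemma 6

We count sign patterns, following Alon, Frankl and Rödl [13]. For networks we use the layer-by-layer count of Bartlett, Maiorov and Meir [14].

Fix the symbols, and let $\mathcal P_n$ be the set of all sign vectors that arise in the lemma. It does not depend on the displacements. By padding with zeros, we may take the dimension or width to be $N=\lfloor N_n\rfloor$. Note that $|\Sigma_n|$ and $\log M_n$ are bounded by polynomials in $n$.

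For a recursion, put
$$X_i=\Psi(w_{n+1})\,\Psi(c_{n,i,n}+w_n)\cdots\Psi(c_{n,i,1}+w_1)\,a(0).$$
The sign of $o_i-\tau$ is that of $\big((F-\tau H)^\top X_i\big)\big(H^\top X_i\big)$. Treat the entries of $F-\tau H$, $H$, $a(0)$, $\Psi(w_{n+1})$ and all $\Psi(c+w_j)$, for $c\in\Sigma_n$ and $j\le n$, as free variables. We obtain $M_n$ polynomials of degree at most $2(n+3)$ in at most $(n|\Sigma_n|+4)N^2$ variables. By (6), they have at most $\exp(n^{O(1)}N^2)$ sign vectors.

A network unrolled for $n+1$ steps has $O(n^2)$ layers. Treat its weights, its initial state, the $w_j$ and $\tau$ as variables, of which there are $n^{O(1)}N^2$. Once the activation signs in the earlier layers are fixed for all $i$, the at most $NM_n$ preactivations of the next layer are polynomials of degree $O(n^2)$. Apply (6) to each layer and to the output, multiply the counts, and sum over the possible depths. The result is again $\exp(n^{O(1)}N^2)$.

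Thus $\log|\mathcal P_n|\le n^{O(1)}4^{-n}M_n\le M_n/16$ for large $n$. The numbers $2nb_{n,i}-1$ are independent uniform signs. By Hoeffding's inequality, they agree with a fixed vector in at least $3M_n/4$ places with probability at most $e^{-M_n/8}$. A union bound and the Borel–Cantelli lemma finish the proof. □

### 6.7 Proof of Proposition 1

(a) By the decomposition leading to (16), the probability of stepping into $\mathcal R^c$ is at most $e^{-\gamma/2}$ plus the sum (16). So every state enters $\mathcal R$ in one step with probability at least some $c>0$. The two-step kernel then dominates $cg$, which gives uniform ergodicity. Since $h=0$ on $\mathcal R$, a prediction followed by multiplication by $e^{-|y-h|^2/2}$, with $|y|\le B$, retains at least the fraction $ce^{-B^2/2}$ of the mass. This is the coercivity condition.

(b) Let $\bar\mu=(\mu+\pi_0)/2$. The right side of (19) for $\bar\mu$ tends to zero by dominated convergence. Since $\mu,\pi_0\le2\bar\mu$, convexity gives
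$$\mathbb E^\mu\|\Pi_k^\mu-\Pi_k^{\bar\mu}\|_1\to0,\qquad \mathbb E\|\pi_k-\Pi_k^{\bar\mu}\|_1\to0.$$
Under every prior, $x_1$ has a positive density, so the laws of the observation sequence are all equivalent. The first convergence therefore also holds under $\mathbb E$. The triangle inequality proves (b).

(c) Consider a correctly specified filter whose initial law is at most $C\nu$, and let $\pi_{k|k-1}\le1$ be its predictive density. Bayes' formula gives
$$\mathbb E\|\pi_k\|_\infty=\mathbb E\int\sup_x\pi_{k|k-1}(x)\,g(y-h(x))\,dy\le1+\sum_n(1+A_n)^m\,\mathbb E\sup_{S_n}\pi_{k|k-1}.$$
Unless $x_{k-1}\in S_{\ge n}$, the point $\varphi(x_{k-1})$ is at distance at least $\log n$ from $S_n$. By (18), the last expectation is at most $g(\log n)+Ce^{-\gamma n/2}$. The series is therefore bounded uniformly in $k$. This applies to both priors $\pi_0$ and $\nu$. Both claims follow from $\|u\|_2^2\le\|u\|_1\|u\|_\infty$, domination of the window law by its stationary law, and the Cauchy–Schwarz inequality.

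(d) Suppose all $|y_k|\le B$, and let $u_k$ be the unnormalized density formed with the likelihood $e^{-|y-h|^2/2}$. Then $\|u_k\|_1\le1$ and $u_k\le1$. The density $u_0$ has compact support, and $u_k\le g$ on the negative half-line for $k\ge1$. For large $x>0$, let $n$ be the level of the largest centre not exceeding $x$. Then
$$u_k(x)\le g(10n)+\int_{S_{\ge n}}u_{k-1}\le g(10n)+2e^{-n^2}+e^{-(A_n/2-B)^2/2}.$$
Since $\log x=O(n\log n)$ and $2s>1$, this is at most $x^{-2}$ for large $x$, uniformly in $k$. □

## 7 Conclusion

Under Assumptions A and B, the worst-case dimension of a spectral filter is $A(L)^{mL/\gamma}$, up to a factor $e^{O(L)}$. It counts the sensor values that can be distinguished in one step, raised to the length of the filter's memory. For a single bounded statistic the exponent is halved. When $s>0$, neither a better basis nor a trained ReLU recurrent network of fixed depth can guarantee polynomial size over this class.

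Two questions remain open: the exact exponent for a bounded sensor of fixed amplitude, and whether the superpolynomial bound persists when the prediction operator is also bounded on $\mathcal L^2$.
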